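\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{fullpage}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ex}{ex}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\renewcommand\P{\mathbb{P}}
\newcommand\E{\mathbb{E}}
\newcommand\N{\mathbb{N}}
\newcommand\C{\mathbb{C}}
\newcommand\R{\mathbb{R}}
\newcommand\M{\mathbb{M}}
\newcommand\D{\mathcal{D}}
\newcommand\HH{\mathcal{H}}
\newcommand\I{\mathcal{I}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\title{On the probability that a random subspace of a tensor product\\ is more entangled than its limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
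Let $H_n$ be a uniformly distributed subspace of $\C^k\otimes\C^n$ of dimension $\lfloor tkn\rfloor$, with $k\geq2$ and $0<t<1-1/k$ fixed. The convex hull of its reduced states converges to a deterministic body, and Collins and Parraud bounded the probability that it leaves a neighbourhood of this body. We ask how likely it is to lie inside the body itself. For $k\geq4$ and $tk\notin\N$, the answer is $\exp(-\Theta(n^{2/3}(\ln n)^{4/3}))$.

We also determine the cost, at speed $n^2$, for the Minimum Output Entropy to exceed its limit by $\varepsilon$, when $n\to\infty$ and then $\varepsilon\to0$. It is of order $\varepsilon^{5/2}$ for $k=2$, $\varepsilon^2/\ln(1/\varepsilon)$ for $k=3$, and $\varepsilon^2$ for $k\geq4$. For $k\geq3$ we compute the leading constant.
\end{abstract}

\section{Introduction}

Random subspaces are a basic source of entanglement in Quantum Information Theory. A subspace $H_n\subset\C^k\otimes\C^n$ defines a quantum channel $\Phi_n$, whose Minimum Output Entropy (MOE) $H_{\min}(\Phi_n)$ is the least entanglement entropy of a unit vector of $H_n$. Hastings \cite{has}, following Hayden and Winter \cite{hw}, used random constructions to show that the MOE is not additive. When $k$ is fixed and $H_n$ is uniform of dimension $\sim tkn$, Belinschi, Collins and Nechita proved that the output set $K_{n,k,t}$ of $\Phi_n$ converges to a convex body $K_{k,t}$ \cite{BCN1}, and they computed the limit $S_{k,t}$ of the MOE \cite{BCN2}. Collins and Parraud \cite{CP} then showed that for every $\varepsilon>0$ the inclusion $K_{n,k,t}\subset K_{k,t}+\varepsilon$ fails with probability exponentially small in $n$, which gave explicit dimensions for a violation of additivity. Other constructions have since reduced these dimensions \cite{LLNW,fang}, and we do not pursue that problem.

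We ask instead what becomes of the inclusion at $\varepsilon=0$ and beyond. How rare are the subspaces that are at least as entangled as free probability predicts, and how rare are those that do strictly better?

\begin{theorem}[See Theorems \ref{thm:rate}, \ref{thm:zero} and \ref{thm:moe}]
Fix $k\geq2$ and $0<t<1-1/k$, and let $\dim H_n=\lfloor tkn\rfloor$.
\begin{enumerate}
\item If $k\geq4$, then $-\ln\P(H_{\min}(\Phi_n)\geq S_{k,t})$ is of order $n^{2/3}(\ln n)^{4/3}$. If moreover $tk\notin\N$, so is $-\ln\P(K_{n,k,t}\subset K_{k,t})$.
\item As $\varepsilon\to0$, the lower and upper limits in $n$ of $-n^{-2}\ln\P(H_{\min}(\Phi_n)\geq S_{k,t}+\varepsilon)$ are of order
$$\varepsilon^{5/2}\quad(k=2),\qquad \varepsilon^2/\ln(1/\varepsilon)\quad(k=3),\qquad\varepsilon^2\quad(k\geq4).$$
For $k\geq3$ they have the same explicit leading constant.
\end{enumerate}
\end{theorem}

The closest results that we know concern a single matrix. For each unit vector $v\in\C^k$, the compression of $vv^*\otimes I_n$ to $H_n$ is a Jacobi matrix ensemble \cite{col}, whose spectrum satisfies a large deviation principle at speed $n^2$ \cite{HP}. In the classical ensembles, pushing a soft edge inwards by $\varepsilon$ has a cost of order $n^2\varepsilon^3$; see \cite{MS}, and \cite{WZ} for recent work on lower tails. Here the edges must be pushed for all $v$ at once, and the cubic law fails for every $k$. The reason is that two edges at angle $\theta$ have a covariance of order $n^{-2}\theta^{-4}$, which is integrable over the projective space only when $2k-2>4$. The logarithm in the first statement is analogous to entropic repulsion for the lattice free field \cite{BDZ}: the whole output set has to recede by $(\ln n/n)^{2/3}$. This scale also governs the typical numerical radius of a non-Hermitian random matrix, as shown by Bao and Cipolloni \cite{BC}.

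The concentration inequality used in \cite{CP} sees a Lipschitz constant, whereas our rates are governed by a much smaller variance. For convex functions of a Gaussian vector, lower tails are controlled by the variance, by a theorem of Paouris and Valettas \cite{PV}; see also \cite{chen}. Our events are not convex, and we obtain a substitute from F\"ollmer's drift \cite{fol,leh}. For the matching bounds we construct a drift and compute its effect on a Fock space.

Section 2 fixes the notations and states the main theorems. They are proved in Section 3 and applied to the entropy in Section 4.

\section{Notations and main theorems}

Throughout, $k\geq2$ and $0<t<1-1/k$ are fixed, $n$ is large, and
$$N=kn,\qquad d=\lfloor tN\rfloor,\qquad m=k(1-t)\in(1,k),\qquad \varepsilon_n=(\ln n/n)^{2/3}.$$
Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $k$, $t$ and the function $f$ below, unless stated otherwise. We denote by $\D_k\subset\M_k(\C)$ the density matrices, by $\tau=\frac1k\tr$ the normalized trace on $\M_k(\C)$, and by $\norm{\cdot}$, $\norm{\cdot}_1$, $\norm{\cdot}_2$ the operator, trace and Hilbert--Schmidt norms. We write $A$ for $A\otimes I$ when $A\in\M_k(\C)$. The \emph{marginal} of a vector $x\in\C^k\otimes\HH$ is the matrix $X$ such that $\tr(XA)=\langle x,Ax\rangle$ for all $A$, and its \emph{reduced state} is $X/\tr X$.

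Let $V:\C^d\to\C^k\otimes\C^n$ be a Haar isometry, $H_n$ its range, and $P=VV^*$. We set $\Phi_n(X)=(id_k\otimes\tr_n)(VXV^*)$ and $K_{n,k,t}=\Phi_n(\D_d)$. This is the convex hull of the reduced states of the nonzero vectors of $H_n$. Its limit is
$$K_{k,t}=\{\rho\in\D_k\ |\ \forall A\in\D_k,\ \tr(\rho A)\leq\norm{A}_{(t)}\},$$
where $\norm{A}_{(t)}$ is the norm of the compression of $A$ by a free projection of trace $t$. The subordination formula for free convolution powers \cite{BB}, see also \cite{BCN2}, gives
\begin{equation}\label{tnorm}
\norm{A}_{(t)}=\inf_{x>\norm A}\Big\{x-\frac{1-t}{\tau((x-A)^{-1})}\Big\}.
\end{equation}
We use this known formula in the following dual form.

\begin{prop}\label{ball}
A state $\rho$ belongs to $K_{k,t}$ if and only if $\tr(\rho p^{-1})\geq1$ for every $p>0$ with $\tr p=m$, and this holds if and only if $\tr\sqrt\rho\geq\sqrt m$.
\end{prop}

\begin{proof}
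By \eqref{tnorm}, $\rho\in K_{k,t}$ means that $\tr(\rho(x-A))\tr((x-A)^{-1})\geq m$ for all $A\in\D_k$ and $x>\norm A$. Up to a positive factor, $x-A$ is an arbitrary positive definite matrix. Finally, $\inf_{p>0}\tr(\rho p^{-1})\tr p=(\tr\sqrt\rho)^2$ by the Cauchy--Schwarz inequality.
\end{proof}

For a unit vector $v\in\C^k$, let $Q_v=vv^*$ and $\hat Q_v=(kQ_v-1)/\sqrt{k-1}$. We set
$$\alpha=\tfrac1k\sqrt{(k-1)t(1-t)},\qquad\beta=t+\tfrac{1-2t}k,\qquad\lambda=\beta+2\alpha,\qquad\sigma=\frac{\lambda(1-\lambda)}\alpha.$$
Then $\lambda=\norm{Q_v}_{(t)}\in(1/k,1)$, so $\norm\rho\leq\lambda$ on $K_{k,t}$. The state $\rho_v=\lambda Q_v+\frac{1-\lambda}{k-1}(1-Q_v)$ satisfies
\begin{equation}\label{sqrt}
\sqrt{m\rho_v}=1-t+\sqrt{t(1-t)}\ \hat Q_v .
\end{equation}
Hence $\tr\sqrt{\rho_v}=\sqrt m$. By strict concavity of the square root, the $\rho_v$ are the only elements of $K_{k,t}$ of norm $\lambda$.

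\begin{defi}
A continuous, concave, unitarily invariant function $f:\D_k\to\R$ is \emph{admissible} if it is $\mathcal C^2$ near the states $\rho_v$ and if, with $f_*=f(\rho_v)$, there is $c>0$ such that
\begin{equation}\label{growth}
f(\rho)\geq f_*+c(\lambda-\norm\rho)\qquad\text{for all }\rho\in K_{k,t}.
\end{equation}
By invariance, the tangent to $f$ at $\rho_v$ has the form $\rho\mapsto f_*+\gamma(\lambda-\tr(\rho Q_v))$. We call $\gamma$ the \emph{slope} of $f$.
\end{defi}

Concavity gives
\begin{equation}\label{tangent}
f(\rho)\leq f_*+\gamma(\lambda-\norm\rho)\qquad\text{for all }\rho\in\D_k,
\end{equation}
so $\gamma>0$. The function $-\norm\rho$ is admissible with slope $1$, and we show in Section 4 that the entropy is admissible.

\begin{theorem}\label{thm:rate}
Let $f$ be admissible with slope $\gamma$, and let $c_f=\frac{t(1-t)}{4\gamma^2\lambda^2(1-\lambda)^2}$. Let $I(\varepsilon)$ be either the lower or the upper limit, as $n\to\infty$, of
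$$-\frac1{n^2}\ln\P\Big(\min_{K_{n,k,t}}f\geq f_*+\varepsilon\Big).$$
Then, as $\varepsilon\downarrow0$,
$$I(\varepsilon)\asymp\varepsilon^{5/2}\quad(k=2),\qquad I(\varepsilon)\sim\frac{9c_f\,\varepsilon^2}{\ln(1/\varepsilon)}\quad(k=3),\qquad I(\varepsilon)\sim\frac{k^2(k-2)(k-3)}{k-1}\,c_f\,\varepsilon^2\quad(k\geq4).$$
\end{theorem}

\begin{theorem}\label{thm:zero}
Let $k\geq4$ and let $f$ be admissible. Then
$$-\ln\P\Big(\min_{K_{n,k,t}}f\geq f_*\Big)\asymp n^{2/3}(\ln n)^{4/3}.$$
If moreover $tk\notin\N$, then $-\ln\P(K_{n,k,t}\subset K_{k,t})\asymp n^{2/3}(\ln n)^{4/3}$.
\end{theorem}

\section{Proof of the main theorems}

\subsection{Gaussian matrices and their free limit}

Integrals in $v$ or $w$ are taken against the uniform probability measure on the unit sphere of $\C^k$. The three regimes come from the kernel
$$r=r(v,w)=\tau(\hat Q_v\hat Q_w)=1-\tfrac k{k-1}y,\qquad y=1-|\langle v,w\rangle|^2,$$
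where $y$ has density $(k-1)y^{k-2}$ on $[0,1]$. The moments $r_j=\int r^jdw$ are nonnegative since $r$ is a positive kernel. They satisfy $r_j\leq Cj^{1-k}$, and $r_j\sim\frac89j^{-2}$ if $k=3$. For $0<\zeta<1$ let
$$\Sigma(\zeta)=\sum_{j\geq1}jr_j\zeta^j=\int\frac{\zeta r}{(1-\zeta r)^2}\,dw.$$
For $\zeta=1-1/L$ and $L\to\infty$, integration in $y$ gives
\begin{equation}\label{Sigma}
\Sigma(\zeta)\asymp L\quad(k=2),\qquad\Sigma(\zeta)\sim\tfrac89\ln L\quad(k=3),\qquad\Sigma(\zeta)\to\Sigma(1)=\frac{2(k-1)^2}{k^2(k-2)(k-3)}\quad(k\geq4).
\end{equation}

Let $(G_s)_{0\leq s\leq1}$ be an $N\times d$ matrix of independent complex Brownian motions with $\E|(G_s)_{ij}|^2=s/N$, and let $G=G_1$. We realize $H_n$ as the range of $G$, so that $P=GG^+$ with $G^+=(G^*G)^{-1}G^*$. Recall that $P$ is independent of $G^*G$, and that $\E\norm{G^+}^4\leq C$ because $t<1$. A \emph{drift} is an adapted process $(u_s)$ of $N\times d$ matrices. We write $U=\int_0^1u_sds$, and call $\mathcal E=N\int_0^1\norm{u_s}_2^2ds$ its energy.

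\begin{lemma}\label{follmer}
Let $\mathcal A$ be a Borel set and $\I=-\ln\P(G\in\mathcal A)$.
\begin{enumerate}
\item If $\I<\infty$, then on some filtered probability space there is a drift such that $G+U\in\mathcal A$ almost surely, $\E\mathcal E=\I$ and $\E\mathcal E^2\leq(\I+1)^2$.
\item Every drift satisfies $\P(G+U\in\mathcal A)\,\I\leq\E\mathcal E+\ln2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both points follow from the results of \cite{fol,leh}. For the first, take the drift of the Brownian motion conditioned to end in $\mathcal A$. Its expected energy is the relative entropy $\I$. Girsanov's formula for the constant density $e^\I$ reads $\I=\mathcal E+\mathcal M$, where $\mathcal M$ is a stochastic integral of quadratic variation $2\mathcal E$. Hence $\E\mathcal E^2=\I^2+2\I$. For the second, the relative entropy of $G+U$ with respect to $G$ is at most $\E\mathcal E$, and we apply the data processing inequality to the indicator of $\mathcal A$.
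\end{proof}

We now describe the limit of $(G_s)$. Let $\HH_0,\HH_1$ be the two halves of the alternating full Fock space, so that $\HH_i=\C\Omega_i\oplus(L^2[0,1]\otimes\C^k\otimes\HH_{1-i})$. Define $a_s:\HH_0\to\C^k\otimes\HH_1$ and $b_s:\C^k\otimes\HH_1\to\HH_0$ by
$$a_s\psi=k^{-1/2}\sum_{i=1}^ke_i\otimes(\mathbf 1_{[0,s]}\otimes e_i\otimes\psi),\qquad b_sx=\sqrt t\ \mathbf 1_{[0,s]}\otimes x .$$
They are norm continuous in $s$, and for $A\in\M_k(\C)$,
\begin{equation}\label{rel}
a_s^*Aa_{s'}=\min(s,s')\,\tau(A),\qquad b_s^*b_{s'}=\min(s,s')\,t,\qquad b_s^*\Omega_0=0.
\end{equation}
We set $g_s=a_s+b_s^*$ and omit the index when $s=1$. Note that $g^*g\geq(1-\sqrt t)^2$. The $g_s$ form the operator-valued circular system which is the limit of the $G_s$ \cite{shl}. Male's strong convergence theorem \cite{male}, applied to blocks of GUE matrices, gives the following. Fix finitely many times $s$. Almost surely, for every polynomial $\mathcal P$ of compatible shape in the corresponding $G_s,G_s^*$ and in elements of $\M_k(\C)$,
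\begin{equation}\label{strong}
\limsup_n\norm{\mathcal P(G)}\leq\norm{\mathcal P(g)}.
\end{equation}
Moreover, $\frac1d\E\tr\mathcal P(G)\to\langle\Omega_0,\mathcal P(g)\Omega_0\rangle$ if $\mathcal P(G)$ is of size $d\times d$.

For $R\in\M_k(\C)$ let $\ell_R=-t^{-1}bRa$, which acts on $\HH_0$. By \eqref{rel}, $\ell_R^*\ell_{R'}=\tau(R^*R')/t$.

\begin{lemma}\label{factor}
Let $p>0$ with $\tr p=m$, and $R=1-p$. Then
$$g^*(p^{-1}-1)g=(1-\ell_R)^*M(1-\ell_R),$$
where $M=bp^{-1}b^*+t-bb^*$ satisfies $M\geq t/m$ and $M^{-1}=t^{-1}-t^{-2}bRb^*$.
\end{lemma}

\begin{proof}
We have $b^*(1-\ell_R)=b^*+Ra$ and $(t-bb^*)\ell_R=0$. With $B=p^{-1}-1=p^{-1}R$, the right-hand side is therefore $bBb^*+bBa+a^*Bb^*+\tau(R^2p^{-1})+t$. Since $t=\tau(R)$, the scalar term is $\tau(B)=a^*Ba$. The claims on $M$ hold because $b/\sqrt t$ is an isometry.
\end{proof}

By Proposition \ref{ball}, the reduced state of every $g\psi\neq0$ thus lies in $K_{k,t}$. Now let $\rho$ be a state with $\tr\sqrt\rho=\sqrt m$, possibly singular, and associate with it
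\begin{equation}\label{pR}
p=\sqrt{m\rho},\qquad R=1-p.
\end{equation}
Then $\tau(R)=\tau(R^2)=t$, so $\ell_R$ is an isometry. If $\psi\in\HH_0$ is a unit vector and $\delta=\norm{(1-\ell_R)\psi}$, then \eqref{rel} gives
\begin{equation}\label{near}
b_s^*\psi=-sRa\psi+O(\delta),\qquad g\psi=pa\psi+O(\delta),\qquad g^*Ra\psi=O(\delta).
\end{equation}
When $\rho=\rho_v$ we write $p_v,R_v,\ell_v,M_v$, and $B_v=p_v^{-1}-1$. Since $\tr(\rho_vB_v)=0$, we have $B_v=\omega(\lambda-Q_v)$ for a constant $\omega>0$.

The next lemma says that the edge vectors of different directions are nearly orthogonal.

\begin{lemma}\label{overlap}
Let $X_v=(g^*g)^{-1/2}g^*Q_vg(g^*g)^{-1/2}$ and $\Xi_q=\norm{\int(X_v/\lambda)^qdv}$. Then $\Xi_q\leq1$, and if $k\geq3$, then $\Xi_q=o(q^{-1/2})$ as $q\to\infty$.
\end{lemma}

\begin{proof}
Lemma \ref{factor} gives $0\leq X_v\leq\lambda$. Let $E_v=(g^*g)^{-1/2}(X_v/\lambda)^{q/2}$. By the Schur test, $\Xi_q\leq C\sup_v\int\norm{E_v^*E_w}dw$.

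Let $\psi_v$ be the image under $E_v$ of a unit vector, so that $g^*B_vg\psi_v=O(1/q)$. Put $\xi_v=(1-\ell_v)\psi_v$ and $\xi'_v=M_v\xi_v$. By Lemma \ref{factor}, both are $O(q^{-1/2})$, and $(1-\ell_v^*)\xi'_v=O(1/q)$. As $\ell_v$ is an isometry,
$$\norm{(1-\ell_v)\xi'_v}^2=2\re\langle\xi'_v,(1-\ell_v^*)\xi'_v\rangle=O(q^{-3/2}).$$
By \eqref{sqrt}, $1-\ell_v^*\ell_w=(1-t)(1-r)$. Expanding $\langle\ell_v\psi_v,\ell_w\psi_w\rangle$ and $\langle\ell_v\psi_v,\ell_w\xi'_w\rangle$, we get
\begin{align*}
(1-t)(1-r)\langle\psi_v,\psi_w\rangle&=\langle\psi_v,\xi_w\rangle+\langle\xi_v,\psi_w\rangle+O(1/q),\\
(1-t)(1-r)\langle\psi_v,\xi'_w\rangle&=O(q^{-3/4}).
\end{align*}
Besides, $\langle\psi_v,\xi_w\rangle=\langle\ell_v\psi_v,M_w^{-1}\ell_w\xi'_w\rangle+O(q^{-3/4})$, and $\ell_v^*M_w^{-1}\ell_w$ is a bounded scalar by \eqref{rel}. Hence
$$\norm{E_v^*E_w}\leq C\min\big(q^{-1/2}(1-r)^{-1},\ q^{-3/4}(1-r)^{-2}\big).$$
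For $k\geq3$ the function $(1-r)^{-1}$ is integrable, and we conclude by dominated convergence.
\end{proof}

\subsection{Upper bounds on the probabilities}

Let $\Lambda=\max_{\rho\in K_{n,k,t}}\norm\rho=\max_v\norm{Q_vPQ_v}$. By \eqref{tangent}, the event $\min_{K_{n,k,t}}f\geq f_*+\varepsilon$ implies $\Lambda\leq\lambda-\varepsilon/\gamma$, and $K_{n,k,t}\subset K_{k,t}$ implies $\Lambda\leq\lambda$. It is thus enough to study $\Lambda$. For an integer $q\geq2$ we set
$$F_v=\tr(Q_vPQ_v)^q,\qquad Z_v=(Q_vPQ_v)^{q-1},\qquad F=\int F_v\,dv,\qquad Z=\int Z_v\,dv,$$
and we write $\mu_j=\E\tr(Q_vPQ_v)^j$.

\begin{prop}\label{key}
If $\I=-\ln\P(\Lambda\leq x)$ is finite, then
$$\mu_q-x\mu_{q-1}\leq\frac1q\sqrt{2\I\var F}+C\,\frac{\I+1}N\big(\E\norm{PZP}^2\big)^{1/2}.$$
\end{prop}

\begin{proof}
Take the drift of Lemma \ref{follmer}(1) for the event $\Lambda\leq x$. Let $P'$ be the projection on the range of $G+U$, and let $W=UG^+$ and $P^\perp=1-P$. Since $P^\perp-W=1-(G+U)G^+$, we have $(1-P')(P^\perp-W)=1-P'$. Hence $1-P'\leq(P^\perp-W)^*(P^\perp-W)$, that is,
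$$P'\geq P+(P^\perp W+W^*P^\perp)-W^*W.$$
The middle term is the differential of $G\mapsto P$ in the direction $U$. Moreover $\tr(ZP')\leq x\tr Z$, because $Q_vP'Q_v\leq xQ_v$ for all $v$. Viewing $F$ as a function of $G$, we obtain
$$\tr(ZP)-x\tr Z\leq-\tfrac1q\re\tr(U^*\nabla F)+\norm{G^+}^2\norm{PZP}\norm U_2^2 .$$
We take expectations. As $u_s$ is adapted, $\nabla F$ may be replaced by $\E[\nabla F|G_s]$ when it is paired with $u_s$. The martingale representation of $F$ gives $\int_0^1\E\norm{\E[\nabla F|G_s]}_2^2ds=2N\var F$. By the Cauchy--Schwarz inequality, $|\E\re\tr(U^*\nabla F)|\leq\sqrt{2\I\var F}$. For the last term we use $\norm U_2^2\leq\mathcal E/N$, the Cauchy--Schwarz inequality, and the independence of $\norm{G^+}$ and $P$.
\end{proof}

The matrix $Q_vPQ_v$ has $\nu=\min(n,d)$ nonzero eigenvalues. They form the Jacobi unitary ensemble of weight $x^{|n-d|}(1-x)^{N-n-d}$ on $[0,1]$, see \cite{col}. Let $(\pi_i)_{i\geq0}$ be the orthonormal polynomials of this weight, and $J\geq0$ the tridiagonal matrix of multiplication by $x$ in this basis. Then $\mu_q=\sum_{i<\nu}(J^q)_{ii}$. Set
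$$\alpha(x)=\frac{\sqrt{(t+x)(1-t+x)(\frac1k+x)(1-\frac1k+x)}}{(1+2x)^2},\qquad\beta(x)=\frac12-\frac{(1-2t)(1-\frac2k)}{2(1+2x)^2}.$$
The classical formulas for the recurrence coefficients give, for a small constant $x_0>0$,
\begin{equation}\label{jac}
J_{\nu+j,\nu+j\pm1}=\alpha(j/N)+O(1/n),\qquad J_{\nu+j,\nu+j}=\beta(j/N)+O(1/n)\qquad(|j|\leq2x_0N).
\end{equation}
The same approximations hold with a uniform error $o(1)$ for all smaller indices. We have $\alpha(0)=\alpha$ and $\beta(0)=\beta$. The function $\lambda(x)=\beta(x)+2\alpha(x)$ has derivative $\frac{\lambda(x)(1-\lambda(x))}{(1+2x)\alpha(x)}>0$. Finally, let
$$w_j=\sum_{0\leq i<\nu\leq i+j}(J^q)_{i,i+j}^2\qquad(j\geq1),$$
and let $c_{q,j}$ be the coefficient of $z^j$ in $(\beta+\alpha z+\alpha/z)^q$. Note that $w_j=0$ for $j>q$ and that $\sum_jw_j\leq\mu_{2q}$.

\begin{lemma}\label{harm}
\begin{enumerate}
\item For fixed $q$, $\lim_n\var F=\sum_{j\geq1}jr_jc_{q,j}^2$.
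\item If $k\geq4$, $q\leq n^{3/4}$ and $h$ is a real function with $|h|\leq1$, then
$$\var F\leq C\sum_j\frac{w_j}{j^3},\qquad q^2\,\E\Big\Vert\int h(v)P^\perp Z_vP\,dv\Big\Vert_2^2\leq Cn\sum_j\frac{w_j}{j^2}.$$
\end{enumerate}
\end{lemma}

\begin{proof}
We use the harmonic analysis of Grassmannians \cite{JC,hel}. The square integrable functions of $P$ decompose without multiplicity into irreducible representations $\mathcal V_\kappa$ of $U(N)$, of highest weights $(\kappa_1,\kappa_2,\dots,-\kappa_2,-\kappa_1)$, where $\kappa$ is a partition. Those with $|\kappa|\leq j$ span the polynomials of degree at most $j$ in the entries of $P$. Let $F_{v,\kappa}$ be the component of $F_v$ in $\mathcal V_\kappa$. It is fixed by the stabilizer $\mathcal K_v\simeq U(n)\times U(N-n)$ of $Q_v$.

The $\mathcal K_v$-invariant polynomials of degree at most $j$ are spanned by products of traces of words in $P$ and $Q_v$. They are therefore the symmetric polynomials of degree at most $j$ in the eigenvalues $x_1,\dots,x_\nu$. The ratios $\det[\pi_{\kappa_i+\nu-i}(x_l)]/\det[\pi_{\nu-i}(x_l)]$ with $|\kappa|\leq j$ form an orthonormal basis of this space. Multiplying the denominator by $\sum_lx_l^q$ replaces one $\pi_i$ at a time by $x^q\pi_i$. Consequently,
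$$\sum_{|\kappa|=j}\E F_{v,\kappa}^2=w_j\qquad(j\geq1).$$

Next, $\E F_{v,\kappa}F_{w,\kappa}=\phi_\kappa\,\E F_{v,\kappa}^2$, where $\phi_\kappa=\phi_\kappa(v,w)$ is the spherical function of $\mathcal V_\kappa$ for the Grassmannian of rank $n$ projections $Q$. To compute it, let $\Delta_i$ be the $i$-th leading principal minor and $\Delta_\kappa=\prod_i\Delta_i^{\kappa_i-\kappa_{i+1}}$. Take isometries $Y,Y':\C^n\to\C^N$ with $YY^*=Q_v$ and $Y^*Y'=0$. The function $Q\mapsto\Delta_\kappa((Y+Y')^*Q(Y-Y'))$ is a highest weight vector of $\mathcal V_\kappa$ in a suitable basis, and it equals $1$ at $Q_v$. So $\phi_\kappa$ is its average over the $\mathcal K_v$-orbit of $Q_w$. With $y=1-|\langle v,w\rangle|^2$, this gives
$$\phi_\kappa=\E\,\Delta_\kappa\Big(1-y-y\,\Theta\Theta^*+\sqrt{y(1-y)}\,(\Theta-\Theta^*)\Big),$$
where $\Theta$ is an $n\times n$ corner of a Haar unitary matrix of size $(k-1)n$. The matrix inside has norm at most $2$, and only its upper left corner of size $j=|\kappa|$ matters.

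Fix $\eta>0$ and let $j\leq n^{3/4}$. By concentration on the sphere and a net argument, the corners of size $j$ of $\Theta$ and of $\Theta\Theta^*-\frac1{k-1}$ have norm at most $\eta$, except with probability $e^{-c(\eta)n}$. In particular $\phi_\kappa\to r^{|\kappa|}$ for fixed $\kappa$. By \eqref{jac}, $w_j\to jc_{q,j}^2$ for fixed $q$, and the first point follows.

If $k\geq4$, then $|r|\leq1-y/2$. Take $\eta=1/8$. Since $\Theta-\Theta^*$ is anti-Hermitian, outside the exceptional event the relevant corner has norm at most $\sqrt{r^2+4y\eta^2}+y\eta\leq1-y/4$. Hence $|\phi_\kappa|\leq e^{-jy/4}+2^je^{-cn}$ and $\iint|\phi_\kappa|\,dv\,dw\leq Cj^{-3}$. This bounds the variance. Finally, the squared gradient of $\int hF_v\,dv$ along $U(N)$ is $2q^2\Vert\int hP^\perp Z_vP\,dv\Vert_2^2$, and the Casimir eigenvalue of $\mathcal V_\kappa$ is $2\sum_i\kappa_i(\kappa_i+N+1-2i)\leq4Nj$. This gives the last bound.
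\end{proof}

We will use that $\lambda^{-q}c_{q,j}=\P(S_q=j)$, where $S$ is the random walk with steps $-1,0,1$ of probabilities $\alpha/\lambda,\beta/\lambda,\alpha/\lambda$. It is lazy, since $\beta\geq2\alpha$. It satisfies the local limit theorem and the standard bounds
\begin{equation}\label{walk}
cq^{-1/2}e^{-Cj^2/q}\leq\P(S_q=j)\leq Cq^{-1/2}e^{-cj^2/q}\qquad(|j|\leq q).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:rate}, upper bound on the probability]
Let $\epsilon=\varepsilon/\gamma$ and
$$\varrho=\liminf_n-N^{-2}\ln\P(\Lambda\leq\lambda-\epsilon),$$
which we may assume finite. For fixed $q$,
$$\frac{\mu_q}N\to\bar\mu_q=\int_{\beta-2\alpha}^\lambda x^q\,\frac{\sqrt{4\alpha^2-(x-\beta)^2}}{2\pi x(1-x)}\,dx,\qquad\text{and}\qquad c_{q,0}=\int_{\beta-2\alpha}^\lambda\frac{x^q\,dx}{\pi\sqrt{4\alpha^2-(x-\beta)^2}}.$$
As $q\to\infty$, Laplace's method gives $\bar\mu_q/\bar\mu_{q-1}=\lambda-O(1/q)$ and $\bar\mu_{q-1}\sim c_{q,0}/(\sigma q)\asymp\lambda^qq^{-3/2}$. Since $PZP=\int(PQ_vP)^qdv$ is a contraction, \eqref{strong} gives $\limsup_n(\E\norm{PZP}^2)^{1/2}\leq\lambda^q\Xi_q$. We divide Proposition \ref{key} by $\mu_{q-1}$ and let $n\to\infty$. This yields
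\begin{equation}\label{macro}
\epsilon-C/q\leq(1+o(1))\,\sigma\sqrt{2\varrho\Sigma_q}+C\varrho\,q^{3/2}\,\Xi_q,\qquad\Sigma_q=\sum_jjr_j\frac{c_{q,j}^2}{c_{q,0}^2},
\end{equation}
where $o(1)$ refers to $q\to\infty$. By the local limit theorem and \eqref{walk}, $\Sigma_q\leq C\sqrt q$ if $k=2$, $\Sigma_q\sim\frac49\ln q$ if $k=3$, and $\Sigma_q\to\Sigma(1)$ if $k\geq4$.

Take $q=\lceil K/\epsilon\rceil$ with $K$ a large constant. If $k=2$, then \eqref{macro} gives $\epsilon\leq C\varrho^{1/2}\epsilon^{-1/4}+C\varrho\,\epsilon^{-3/2}$, so $\varrho\geq c\epsilon^{5/2}$. If $k\geq3$, we may assume $\varrho=O(\epsilon^2)$, and then the last term of \eqref{macro} is $o(\epsilon)$ by Lemma \ref{overlap}. Letting $\epsilon\to0$ and then $K\to\infty$, we find
\begin{equation}\label{const}
I(\varepsilon)\geq(1+o(1))\frac{k^2\varepsilon^2}{2\gamma^2\sigma^2\Sigma_*},
\end{equation}
where $\Sigma_*=\frac49\ln(1/\varepsilon)$ if $k=3$ and $\Sigma_*=\Sigma(1)$ if $k\geq4$. Since $k^2/(2\gamma^2\sigma^2)=2(k-1)c_f$, these are the announced constants.
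\end{proof}

For Theorem \ref{thm:zero} we need moments of order high enough to see the rare eigenvalues beyond $\lambda$.

\begin{lemma}\label{moments}
For $n^{2/3}\leq q\leq n^{2/3}(\ln n)^{1/3}$,
$$ce^{cq^3/n^2}\leq\lambda^{-q}\mu_q\leq Ce^{Cq^3/n^2},\qquad w_j\leq Cj\,(q\mu_q/n)^2\quad\text{for }j\leq n/q.$$
\end{lemma}

\begin{proof}
The entries of $J^q$ are sums over paths of positive weights. By \eqref{jac}, translating a step by $h$ multiplies its weight by $e^{O((|h|+1)/n)}$. Therefore $(J^q)_{ii}\asymp(J^q)_{\nu\nu}$ for $|i-\nu|\leq n/q$, and
\begin{equation}\label{trans}
\mu_q\geq c\,\frac nq\,(J^q)_{\nu\nu}.
\end{equation}
Since $(J^q)_{il}^2\leq(J^q)_{ii}(J^q)_{ll}$, the bound on $w_j$ follows.

For the upper bound, let $i=\nu+xN$ with $-x_0\leq x<0$. Let $S$ be the walk defined with $\alpha(x),\beta(x)$ in place of $\alpha,\beta$, and let $S^*=\max_{l\leq q}|S_l|$. By reflection, $\P(S^*\geq h,S_q=0)\leq2\P(S_q=2h)$. With \eqref{walk}, which is uniform in $x$, we get
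$$(J^q)_{ii}\leq C\lambda(x)^q\,\E\big[e^{CqS^*/n};S_q=0\big]\leq C\lambda^qe^{-cq|x|}q^{-1/2}e^{Cq^3/n^2}.$$
The sum over these $i$ is at most $C\lambda^qnq^{-3/2}e^{Cq^3/n^2}$, and $nq^{-3/2}\leq1$. Paths starting from a smaller $i$ only meet rows of $J$ whose sum is at most $\lambda-c$, so they contribute at most $n(\lambda-c)^q$.

For the lower bound, we use the walk at $x=0$, with steps $\xi_l$. Let $q'\in\{\lfloor q/2\rfloor,\lceil q/2\rceil\}$ and $1\leq h\leq q^2/n$. Put $\chi(0)=\beta'(0)/\beta$ and $\chi(\pm1)=\alpha'(0)/\alpha$, so that $\E\chi(\xi_l)=\lambda'(0)/\lambda>0$. By \eqref{jac},
$$(J^{q'})_{\nu,\nu+h}=\lambda^{q'}\,\E\Big[\exp\sum_{l\leq q'}\Big(\frac{S_{l-1}\chi(\xi_l)}N+O\Big(\frac1n+\frac{S_{l-1}^2}{n^2}\Big)\Big);\ S_{q'}=h\Big].$$
We condition on $S_{q'}=h$, an event of probability at least $n^{-C}$. Hoeffding's inequality shows that the error terms still have total mean $o(1)$, and that $\sum_l\chi(\xi_l)$ still has mean at least $cq$. The steps remain exchangeable, so $\sum_lS_{l-1}\chi(\xi_l)$ has the same conditional mean as $\frac h2\big(\sum_l\chi(\xi_l)-\chi(1)\big)$. By Jensen's inequality and \eqref{walk},
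$$(J^{q'})_{\nu,\nu+h}\geq c\lambda^{q'}q^{-1/2}\exp(chq/n-Ch^2/q).$$
We multiply these bounds for the two values of $q'$ and sum over $h\in[h_0,2h_0]$, where $h_0=c'q^2/n\geq c'\sqrt q$ and $c'$ is small. This gives $(J^q)_{\nu\nu}\geq c\lambda^qq^{-1/2}e^{cq^3/n^2}$. We conclude by \eqref{trans}, absorbing the factor $(q^3/n^2)^{-1/2}$ in the exponential.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zero}, upper bound on the probabilities]
Let $q_0=\lceil n^{2/3}\rceil$ and $q_1=\lfloor\vartheta n^{2/3}(\ln n)^{1/3}\rfloor$. By Lemma \ref{moments}, we can fix $\vartheta\in(0,1/2)$ so small that $\mu_{2q}\leq Cn^{1/6}\mu_q^2$ for $q_0\leq q\leq q_1$. The same lemma shows that $\lambda^{-q}\mu_q$ grows by a factor at least $n^c$ between $q_0$ and $q_1$. Since $\ln n/q_1\asymp\varepsilon_n$, there is $q\in(q_0,q_1]$ such that
$$\mu_q-\lambda\mu_{q-1}\geq c\,\varepsilon_n\mu_q .$$
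For this $q$ we split the sums of Lemma \ref{harm}(2) at $j=n/q$. We use Lemma \ref{moments} below this threshold and $\sum_jw_j\leq\mu_{2q}$ above it. We obtain
\begin{equation}\label{two}
\var F\leq C(q\mu_q/n)^2,\qquad\E\Big\Vert\int h(v)P^\perp Z_vP\,dv\Big\Vert_2^2\leq C\mu_q^2\,n^{-5/6}.
\end{equation}
To control $PZP$, let $E_{il}$ be the matrix units of $\M_k(\C)$ and observe that
$$\int(PQ_vP)^q(1-PQ_vP)\,dv=\int PQ_vP^\perp Z_vP\,dv=\sum_{i,l}PE_{il}\int v_i\bar v_l\,P^\perp Z_vP\,dv .$$
If $\Lambda\leq(1+\lambda)/2$, the left-hand side dominates $\frac{1-\lambda}2PZP$. By \cite[Theorem 2.2]{CP}, the opposite event has probability at most $e^{-cn}$, which is negligible because $\mu_q\geq c\lambda^q$ and $q=o(n)$. Applying \eqref{two} to the real and imaginary parts of $v_i\bar v_l$, we get $\E\norm{PZP}^2\leq C\mu_q^2n^{-5/6}$. Proposition \ref{key} with $x=\lambda$ now reads
$$c\,\varepsilon_n\leq\frac{\sqrt\I}n+\frac{\I+1}{n^{17/12}}.$$
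Hence $\I+1\geq c\min(n^2\varepsilon_n^2,n^{17/12}\varepsilon_n)=c\,n^{2/3}(\ln n)^{4/3}$ for large $n$.
\end{proof}

\subsection{Lower bounds on the probabilities}

We first construct the drift on the Fock space. For $|z|<1$ let $T_w(z)=t-z\sqrt{t(1-t)}\,\hat Q_w$. For $T=T_w(z)$ and $s\in[0,1]$, the operators
$$\ell=-t^{-1}b_sTa_s,\qquad\ell^\dagger=-t^{-1}a_s^*Tb_s^*$$
have norm $s\sqrt{t+(1-t)|z|^2}<1$. We define
$$W_s(T)=\Big[Ta_s(1-\ell)^{-1}(1-t^{-1}b_sTb_s^*)+Tb_s^*\Big](1-\ell^\dagger)^{-1},$$
which is holomorphic in $z$. For $0<\zeta<1$ we set
$$u_s^\zeta=\zeta\partial_\zeta\int W_s(T_w(\zeta))\,dw,\qquad U^\zeta=\int_0^1u^\zeta_s\,ds.$$

The term of degree $j+1$ in $T$ of $W_s(T)$ is the Wick product of $Tg_s(-t^{-1}g_s^*Tg_s)^j$, that is, the sum of the terms of its expansion in which all the letters $a_s,b_s$ stand to the left of all the letters $a_s^*,b_s^*$. By \eqref{rel} and induction on the length, a Wick product is a polynomial in $g_s,g_s^*$ and elements of $\M_k(\C)$. Therefore $(u^\zeta_s)$ is a uniform norm limit of \emph{polynomial drifts}. By this we mean families $(u_s)$ which, on each interval $[s_i,s_{i+1})$ of a finite partition, are equal to such a polynomial in $g_{s_i},g_{s_i}^*$. Substituting $G$ for $g$ in a polynomial drift gives an adapted process with
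\begin{equation}\label{energy}
\E\mathcal E=\Big(t\int_0^1\norm{u_s\Omega_0}^2ds+o(1)\Big)N^2.
\end{equation}

\begin{lemma}\label{drift}
We have $\int_0^1\Vert u_s^\zeta\Omega_0\Vert^2ds=\frac t2\Sigma(\zeta^2)$. Moreover, let $\rho,p,R$ be as in \eqref{pR}, let $\psi\in\HH_0$ be a unit vector, and let $\delta=\norm{(1-\ell_R)\psi}$.
\begin{enumerate}
\item For fixed $\zeta$, $2\re\langle Ra\psi,U^\zeta\psi\rangle=D(\rho,\zeta)+O_\zeta(\delta)$, where, uniformly in $\rho$ as $\zeta\to0$,
$$D(\rho,\zeta)=\frac{2\,\tau(pR^2)}{(1-t)(k^2-1)}\,\zeta^2+O(\zeta^3).$$
\item Let $\rho=\rho_v$ and $\zeta=1-1/L$ with $L\geq3$. Put $L'=L$ if $k=2$, and $L'=L\ln L$ if $k\geq3$. Then
$$2\re\langle R_va\psi,U^\zeta\psi\rangle=\Sigma(\zeta)\big(\omega t(1-t)\sigma+O(L'\delta+L^2\delta^2)\big),\qquad\Vert U^\zeta\psi\Vert\leq C\Sigma(\zeta)L'(1+L\delta).$$
\end{enumerate}
\end{lemma}

\begin{proof}
We have $W_s(T)\Omega_0=Ta_s(1-\ell)^{-1}\Omega_0$. Let $T=T_w(\zeta)$, $T'=T_v(\zeta')$ and $\theta'=\tau(T'T)/t$, so that $1-\theta'=(1-t)(1-\zeta\zeta'r)$. By \eqref{rel},
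$$\int_0^1\langle W_s(T')\Omega_0,W_s(T)\Omega_0\rangle\,ds=\int_0^1\frac{st\theta'}{1-s^2\theta'}\,ds=-\frac t2\ln(1-\theta').$$
Applying $\zeta\partial_\zeta\,\zeta'\partial_{\zeta'}$ and integrating in $v,w$ gives the first formula.

Now let $T=T_w(z)$, $\theta=\tau(RT)/t$ and $\Gamma=(1-\norm\ell)^{-1}$. Since $\ell^\dagger\ell_R=s^2\theta$, we have $(1-\ell^\dagger)\psi=(1-s^2\theta)\psi+O(\delta)$. Hence
$$(1-\ell^\dagger)^{-1}\psi=\frac{\psi+O(\Gamma\delta)}{1-s^2\theta},$$
and the same holds for $\ell^*$ with $\bar\theta$ in place of $\theta$. We also have $a^*RTa_s=st\theta$, and \eqref{near} gives
$$\langle\psi,b_sTb_s^*\psi\rangle=s^2\tau(R^2T)+O(\delta),\qquad\langle Ra\psi,Tb_s^*\psi\rangle=-s\,\tau(R^2T)+O(\delta).$$
We substitute these in the definition of $W_s(T)$ and use $R-R^2=pR$. We find
\begin{equation}\label{resp}
\langle Ra\psi,W_s(T)\psi\rangle=\frac{s\,\tau(pRT)+O(\Gamma\delta+\Gamma^2\delta^2)}{(1-s^2\theta)^2},\qquad\norm{W_s(T)\psi}\leq C\,\frac{\Gamma(1+\Gamma\delta)}{|1-s^2\theta|}.
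\end{equation}
We integrate in $s$ and $w$, and differentiate in $z$ by Cauchy's formula. This gives the first point with
$$D(\rho,\zeta)=\zeta\partial_\zeta\int\frac{\tau(pRT_w(\zeta))}{1-\tau(RT_w(\zeta))/t}\,dw.$$
The expansion at $\zeta=0$ follows from $\tau(pR)=0$, from $\int\hat Q_wdw=0$, and from the identity $\int\tau(A\hat Q_w)\tau(A'\hat Q_w)dw=\tau(AA')/(k^2-1)$ for traceless $A$.

If $\rho=\rho_v$, then $1-\theta=(1-t)(1-zr)$ and $p_vR_v=mB_v\rho_v=-\omega m\lambda(1-\lambda)\hat Q_v/\sqrt{k-1}$. Hence $D(\rho_v,\zeta)=\omega t(1-t)\sigma\Sigma(\zeta)$. We use Cauchy's formula on the circle $|z-\zeta|=1/(2L)$. There, with $x=1-s+1/L$, we have $\Gamma\leq C/x$ and $|1-s^2\theta|\geq c(x+1-r)$. By \eqref{resp}, the error term and $\Vert U^\zeta\psi\Vert$ are respectively at most
$$CL\int_{1/L}^2\Big(\frac\delta x+\frac{\delta^2}{x^2}\Big)\int\frac{dw}{(x+1-r)^2}\,dx\qquad\text{and}\qquad CL(1+L\delta)\int_{1/L}^2\frac1x\int\frac{dw}{x+1-r}\,dx.$$
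If $k=2$, the inner integrals are $O(1/x)$ and $O(\ln L)$. If $k\geq3$, they are $O(\Sigma(\zeta))$ and $O(1)$. The second point then follows from \eqref{Sigma}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}, lower bound on the probability]
Fix a small $\chi>0$; the constants below do not depend on it. For small $\epsilon>0$, define $L$ by $\epsilon L'^2=\chi$, and set
$$\zeta=1-1/L,\qquad\eta=\frac\epsilon{t\sigma\Sigma(\zeta)},\qquad g'=g+\eta U^\zeta.$$
We claim that for every unit vector $\psi$, the reduced state $\rho'$ of $g'\psi$ satisfies
\begin{equation}\label{claim}
f(\rho')\geq f_*+\gamma\epsilon(1-C\sqrt\chi).
\end{equation}

Let $X$ and $X'$ be the marginals of $g\psi$ and $g'\psi$. Let $v$ be a top eigenvector of $X$, and put $\delta=\norm{(1-\ell_v)\psi}\leq2$ and $\xi=\eta U^\zeta\psi$. Define $\Psi(X)=\tr X\cdot(f(X/\tr X)-f_*)$. By \eqref{growth} and Lemma \ref{factor},
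$$\Psi(X)\geq c\,\langle g\psi,B_vg\psi\rangle\geq c\,\delta^2.$$
By Lemma \ref{drift}, $\norm\xi\leq C\epsilon L'(1+L\delta)\leq C\chi$. If $\delta$ exceeds a small constant $\delta_0$, then \eqref{claim} follows from the uniform continuity of $f$, provided $\chi$ and $\epsilon$ are small.

Otherwise, \eqref{near} gives $X=(1-t)\rho_v+O(\delta)$ and $B_vg\psi=R_va\psi+O(\delta)$. The function $\Psi$ is $\mathcal C^2$ near $(1-t)\rho_v$, and its gradient at that point is $\gamma(\lambda-Q_v)=\gamma B_v/\omega$. Taylor's formula and Lemma \ref{drift} yield
\begin{align*}
\Psi(X')&\geq\Psi(X)+\frac{2\gamma}\omega\re\langle R_va\psi,\xi\rangle-C(\delta\norm\xi+\norm\xi^2)\\
&\geq c\,\delta^2+\gamma(1-t)\epsilon-C\sqrt\chi\,(\epsilon+\delta^2).
\end{align*}
Here we used $\epsilon L'\delta\leq\sqrt\chi(\epsilon+\delta^2)$ and $\epsilon L^2\leq\chi$. Since $\tr X'=1-t+O(\delta+\chi)$, we also have $\epsilon\tr X'\leq(1-t)\epsilon+C\sqrt\chi(\epsilon+\delta^2)$. For small $\chi$ the term $c\delta^2$ absorbs all the errors in $\delta^2$, and \eqref{claim} follows.

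We now replace $(\eta u_s^\zeta)$ by a polynomial drift so close to it that \eqref{claim} persists with a larger $C$. Let $G'$ be the corresponding perturbation of $G$. We apply \eqref{strong} to $G'^*AG'+x$, for Hermitian $A\in\M_k(\C)$ and large $x$. It shows that, almost surely, every limit point of marginals of vectors $G'\psi_n$ with $\norm{\psi_n}=1$ lies in the closed convex hull of the marginals of the $g'\psi$. Since $f$ is concave and continuous, the range of $G'$ satisfies $\min f\geq f_*+\varepsilon$ with probability tending to one, where $\varepsilon=\gamma\epsilon(1-2C\sqrt\chi)$.

The approximation is arbitrarily precise, so Lemma \ref{follmer}(2), \eqref{energy} and Lemma \ref{drift} give
$$I(\varepsilon)\leq\frac{k^2t^2\eta^2}2\,\Sigma(\zeta^2)\leq\frac{k^2\epsilon^2}{2\sigma^2\Sigma(\zeta)}.$$
If $k=2$, then $\Sigma(\zeta)\asymp\sqrt{\chi/\epsilon}$, and keeping $\chi$ fixed we get $I(\varepsilon)=O(\varepsilon^{5/2})$. If $k\geq3$, then $\ln L\sim\frac12\ln(1/\varepsilon)$, so $\Sigma(\zeta)\sim\Sigma_*$ by \eqref{Sigma}. Letting $\varepsilon\to0$ and then $\chi\to0$ gives the converse of \eqref{const}.
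\end{proof}

For Theorem \ref{thm:zero} we need to know how far a typical output set sticks out. The tail bound \eqref{tail} below is a matrix analogue of a bound for last passage percolation in \cite{EJS}, and the passage to all directions by a net follows \cite{CP}.

\begin{lemma}\label{typical}
With probability at least $1-n^{-2}$, every $\rho\in K_{n,k,t}$ satisfies $(\tr\sqrt\rho)^2\geq m-C\varepsilon_n$.
\end{lemma}

\begin{proof}
Let $X=\sum_{i\leq N}\theta_i\xi_i\xi_i^*$, with real $\theta_i$ and independent standard complex Gaussian vectors $\xi_i\in\C^d$. Let $x_1\geq\dots\geq x_d$ be its eigenvalues. We first show that if $0<z<z'$ and $z'\theta_i<1$ for all $i$, then
\begin{equation}\label{tail}
\P(x_1\geq0)\leq\Big(\frac{z'}z\Big)^d\prod_i\frac{1-z\theta_i}{1-z'\theta_i}.
\end{equation}
Start from a matrix with simple spectrum and add the nonzero terms one at a time. Each step takes a spectrum $x$ to an interlacing spectrum $x'$, with density $|\theta_i|^{-d}\frac{\Delta(x')}{\Delta(x)}e^{-\sum_l(x'_l-x_l)/\theta_i}$, where $\Delta$ is the Vandermonde determinant \cite{FR}. The joint density of all the spectra is thus the product of the last Vandermonde determinant, the exponential of a linear form, and the indicator of a sublattice. It is log-supermodular, so increasing functions are positively correlated by the FKG inequality \cite{KR}. This property passes to $(x_1,\dots,x_d)$ when the initial matrix tends to $0$.

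Let $\mathcal Z_z$ be the average of $e^{z\langle\psi,X\psi\rangle}$ over unit vectors $\psi\in\C^d$. It is increasing in the eigenvalues, and $\E\mathcal Z_z=\prod_i(1-z\theta_i)^{-1}$. Moreover,
$$z^{d-1}e^{-zx_1}\mathcal Z_z=(d-1)!\int_{y_l\geq0,\ y_2+\dots+y_d\leq z}e^{-\sum_l(x_1-x_l)y_l}\,dy$$
increases with $z$. Hence $\P(x_1\geq0)\,\E\mathcal Z_z\leq\E[\mathcal Z_z;x_1\geq0]\leq(z'/z)^d\,\E\mathcal Z_{z'}$, which is \eqref{tail}.

Now let $p>0$ with $\tr p=m-\epsilon$, and $R=1-p$, so that $\tau(R)=t+\epsilon/k$. We apply \eqref{tail} to $NG^*(1-p^{-1})G$ with $z=1-y$ and $z'=1+y$. This matrix has a nonnegative eigenvalue with probability at most
$$\exp N\Big(t\ln\frac{1+y}{1-y}-\tau\ln\frac{1+yR}{1-yR}\Big)\leq e^{N(-2y\epsilon/k+Cy^3)}\leq e^{-cn\epsilon^{3/2}},$$
if $y$ is a small multiple of $\sqrt\epsilon$. Take an $\epsilon/k$-net of such matrices $p$ in operator norm, of cardinality at most $(C/\epsilon)^{k^2}$. If $(\tr\sqrt\rho)^2<m-2\epsilon$, there is $p_0>0$ with $\tr p_0=m-2\epsilon$ and $\tr(\rho p_0^{-1})<1$. A point $p$ of the net closest to $p_0+\epsilon/k$ satisfies $p\geq p_0$, so $\tr(\rho(1-p^{-1}))>0$. If $\rho\in K_{n,k,t}$, then $G^*(1-p^{-1})G$ has a positive eigenvalue. We conclude by a union bound, with $\epsilon$ a large multiple of $\varepsilon_n$.
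\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zero}, lower bound on the probabilities]
Let $\mathcal B=\{\rho\in\D_k\ |\ \tr\sqrt\rho=\sqrt m\}$ if $tk\notin\N$, and let $\mathcal B$ be the set of the $\rho_v$ otherwise. In both cases $\mathcal B$ is compact, and for $\rho\in\mathcal B$ the matrix $p=\sqrt{m\rho}$ is not a projection. Hence $\tau(pR^2)\geq c$ on $\mathcal B$. Also $\operatorname{rank}\rho>m$, by the equality case of the Cauchy--Schwarz inequality.

By Lemma \ref{drift}(1) with a small fixed $\zeta$, there are $c_0>0$ and a polynomial drift, with integral $U(g)$, such that for all $\rho\in\mathcal B$ and all unit vectors $\psi$,
\begin{equation}\label{descent}
\re\langle Ra\psi,U(g)\psi\rangle\geq c_0-C\norm{(1-\ell_R)\psi}.
\end{equation}
Let $G'=G+\eta U(G)$ with $\eta=K\varepsilon_n$, where $K$ is a large constant. By \eqref{energy} the expected energy is $O(n^2\varepsilon_n^2)=O(n^{2/3}(\ln n)^{4/3})$.

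Call a state \emph{bad} if it lies outside $K_{k,t}$ when $tk\notin\N$, and if $f<f_*$ at it when $tk\in\N$. Since $f\geq f_*$ on $K_{k,t}$, bad states always lie outside $K_{k,t}$. By Lemma \ref{follmer}(2) and convexity, it suffices to show that almost surely, for large $n$, no vector in the range of $G'$ has a bad reduced state. We work on the almost sure event where \eqref{strong} holds and the conclusion of Lemma \ref{typical} holds for all large $n$. Viewing vectors as $k\times n$ matrices, set $\ex(x)=\norm x_1-\sqrt m\norm x_2$. Then $\ex(x)\geq-C\varepsilon_n\norm x_2$ on the range of $G$.

Suppose that along a subsequence there are unit vectors $\psi_n$ such that $x'=G'\psi_n$ has a bad reduced state, so that $\ex(x')<0$. We may assume that these states converge to some $\rho$. The reduced states of $G\psi_n$ have the same limit, so $\tr\sqrt\rho=\sqrt m$. If $tk\in\N$ we also have $f(\rho)\leq f_*$, and \eqref{growth} forces $\rho=\rho_v$ for some $v$. Thus $\rho\in\mathcal B$. Let $p,R$ be as in \eqref{pR}, let $\Pi$ be the projection on $\ker\rho$, and let $p^{-1}$ denote the pseudo-inverse.

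The trace norm is not smooth at singular matrices, so we first remove the part of the perturbation that lies in the range of $\Pi$. On this range $g^*=a^*+b$ is bounded below by $\sqrt t-\sqrt{\tau(\Pi)}$, which is positive because $\operatorname{rank}\rho>m$. By \eqref{strong}, the matrices
$$\tilde U(G)=U(G)-GG^*\Pi\,(\Pi GG^*\Pi)^{-1}\,\Pi U(G)$$
are therefore well defined and bounded for large $n$. They satisfy $\Pi\tilde U(G)=0$, and $x=x'-\eta\tilde U(G)\psi_n$ lies in the range of $G$.

Write $x=(xx^*)^{1/2}Y$ with $Y$ a partial isometry. Since $xx^*/\norm x_2^2\to\rho$, we have $(1-\Pi)Y=\sqrt m\,p^{-1}x/\norm x_2+o(1)$. As $Y$ is a subgradient of the trace norm at $x$, we get
\begin{equation}\label{excess}
\ex(x')\geq\ex(x)+\eta\,\frac{\sqrt m}{\norm x_2}\re\big\langle(p^{-1}-1)G\psi_n,\tilde U(G)\psi_n\big\rangle+o(\eta).
\end{equation}

It remains to bound this scalar product from below. Along a further subsequence, $\varphi(\mathcal P(g))=\lim\langle\psi_n,\mathcal P(G)\psi_n\rangle$ exists for all polynomials of size $d\times d$. By \eqref{strong} this defines a state, which we extend to $B(\HH_0)$. The functional $A\mapsto\varphi(g^*Ag)$ is proportional to $A\mapsto\tr(\rho A)$. We apply Lemma \ref{factor} to $p_y=(1-y)p+y(1-t)$ and let $y\downarrow0$. Since $\tr(\rho(p_y^{-1}-1))\to0$, we obtain
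$$\varphi\big((1-\ell_R)^*(1-\ell_R)\big)=0.$$
For a unit vector $\psi\in\HH_0$ with $\delta=\norm{(1-\ell_R)\psi}$, \eqref{near} gives $(p^{-1}-1)g\psi=(R-\Pi)a\psi+O_\rho(\delta)$ and $g^*Ra\psi=O(\delta)$. With $\Pi\tilde U(g)=0$ and \eqref{descent}, it follows that
$$\re\langle(p^{-1}-1)g\psi,\tilde U(g)\psi\rangle=\re\langle Ra\psi,U(g)\psi\rangle+O_\rho(\delta)\geq c_0-C_\rho\,\delta.$$
By concavity of the square root, this inequality passes to weak$^*$ limits of convex combinations of vector states, hence to $\varphi$. So the real part in \eqref{excess} has lower limit at least $c_0$, a constant independent of $\rho$. Since $c\leq\norm x_2\leq C$, we conclude that $\ex(x')\geq(cK-C)\varepsilon_n$ for large $n$ in the subsequence. For $K$ large this contradicts $\ex(x')<0$.
\end{proof}

\section{Application to Quantum Information Theory}

\subsection{The entropy is admissible}

Let $H(\rho)=-\tr(\rho\ln\rho)$, so that $H_{\min}(\Phi_n)=\min_{K_{n,k,t}}H$. It was proved in \cite{BCN2} that the minimum $S_{k,t}$ of $H$ on $K_{k,t}$ equals $H(\rho_v)$. We need a quantitative form of this result.

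\begin{lemma}\label{entropy}
The entropy is admissible, with slope $\gamma=\ln\frac{(k-1)\lambda}{1-\lambda}$.
\end{lemma}

\begin{proof}
Only \eqref{growth} needs a proof. Let $h(y)=-y^2\ln y^2$, so that $h'(0)=0$ and $h'''=-4/y\leq-4$ on $(0,1]$. Put $y_+=\sqrt\lambda$ and $y_-=\sqrt{(1-\lambda)/(k-1)}$. Let $\tilde h$ be the quadratic polynomial which agrees with $h$ at $y_+$, and to first order at $y_-$. The interpolation remainder gives
$$h(y)-\tilde h(y)\geq\tfrac23(y-y_-)^2(y_+-y)\qquad(0\leq y\leq y_+).$$
By Rolle's theorem, the line $\tilde h'$ meets the strictly concave function $h'$ at two positive points. Hence $\tilde h'(0)>h'(0)=0$.

Let $\rho\in K_{k,t}$, and let $y_1\geq\dots\geq y_k$ be the eigenvalues of $\sqrt\rho$, which lie in $[0,y_+]$. Summing the inequality and comparing with $\rho_v$, where it is an equality, we get
$$H(\rho)-H(\rho_v)\geq\tilde h'(0)\big(\tr\sqrt\rho-\sqrt m\big)+\tfrac23(y_1-y_-)^2(y_+-y_1).$$
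The first term is nonnegative by Proposition \ref{ball}. Since $y_1\geq k^{-1/2}>y_-$, the second is at least $c(\lambda-\norm\rho)$.
\end{proof}

\subsection{Upper deviations of the Minimum Output Entropy}

Lemma \ref{entropy} and Theorems \ref{thm:rate} and \ref{thm:zero} give the following result.

\begin{theorem}\label{thm:moe}
Fix $k\geq2$ and $0<t<1-1/k$, let $d=\lfloor tkn\rfloor$, and set
$$c_{k,t}=\frac{t(1-t)}{4\lambda^2(1-\lambda)^2\ln^2\frac{(k-1)\lambda}{1-\lambda}}.$$
Let $I(\varepsilon)$ be the lower or the upper limit in $n$ of $-n^{-2}\ln\P(H_{\min}(\Phi_n)\geq S_{k,t}+\varepsilon)$. As $\varepsilon\downarrow0$,
$$I(\varepsilon)\asymp\varepsilon^{5/2}\quad(k=2),\qquad I(\varepsilon)\sim\frac{9c_{3,t}\,\varepsilon^2}{\ln(1/\varepsilon)}\quad(k=3),\qquad I(\varepsilon)\sim\frac{k^2(k-2)(k-3)}{k-1}\,c_{k,t}\,\varepsilon^2\quad(k\geq4).$$
If $k\geq4$, then $-\ln\P(H_{\min}(\Phi_n)\geq S_{k,t})\asymp n^{2/3}(\ln n)^{4/3}$.
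\end{theorem}

The proof of the lower bound on the probabilities in Theorem \ref{thm:zero} did not use $k\geq4$. Hence, for every $k\geq2$ and all large $n$, some subspace of dimension $\lfloor tkn\rfloor$ has MOE at least $S_{k,t}$, with no error term. If $tk\notin\N$, it can be chosen with its whole output set inside $K_{k,t}$.

Several points remain open. We have not shown that the lower and upper limits defining $I(\varepsilon)$ agree for fixed $\varepsilon$, and we have not identified the leading constant for $k=2$ or in Theorem \ref{thm:zero}. At $\varepsilon=0$, we have not determined the order of the probabilities for $k\in\{2,3\}$, nor that of the probability of inclusion when $tk\in\N$.

\end{document}
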